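# Sharp oracle inequalities for Lipschitz signal estimates in nonparametric autoregression with unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the time-varying coefficient of a first-order autoregression whose i.i.d. noise has an unknown law. The coefficient is bounded in modulus away from one and has finite quadratic variation. Given any $M$ estimates that are $L$-Lipschitz functions of the observations, we construct a procedure whose quadratic risk is at most $1+O(\delta)$ times that of the best of them under the same noise law, plus a remainder. For sub-Gaussian noise and suitable tuning, the remainder is of order $L^2\ln^7 n\,\ln(2M)/(\delta^2n)$. The estimates may be nonlinear, the signal may jump, and the noise may be discrete. For the sequential shrinkage estimates of Pchelintsev and Povzun, with a Lipschitz signal and sub-Gaussian noise, a second procedure has leading constant exactly one and remainder of order $\ln n\,\ln(nM)/n$.

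## 1. Introduction

Let the observations follow the nonparametric autoregression

$$y_k=S(k/n)\,y_{k-1}+\varepsilon_k,\qquad 1\le k\le n,\tag{1}$$

where $n\ge3$, $y_0$ is a given number and $S$ is an unknown signal on $[0,1]$. The $\varepsilon_k$ are i.i.d. with an unknown law $p$ of mean zero and variance one.

Autoregressions are a basic tool of signal processing [4], and (1) allows the spectrum to change in time. The accuracy of an estimate is measured by the quadratic and robust risks

$$R_p(\hat S,S)=E_{p,S}\|\hat S-S\|^2,\qquad R(\hat S,S)=\sup_{p\in\mathcal P}R_p(\hat S,S).\tag{2}$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2[0,1]$. The class $\mathcal P$ consists of the laws with $E\varepsilon_1^{2j}\le\varsigma^j(2j-1)!!$ for all $j\ge1$, where $\varsigma\ge1$. This is the class of [2], except that we do not require a density. By symmetrization,

$$Ee^{t\varepsilon_1}\le e^{2\varsigma t^2}\qquad(p\in\mathcal P,\ t\in\mathbb R).\tag{3}$$

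Arkoun, Brua and Pergamenshchikov [2] proved a sharp oracle inequality for weighted least squares estimates built from sequential kernel estimators. They derived asymptotic efficiency from it in [3]. For a shrinkage version $S^*_\lambda$ of these estimates, Pchelintsev and Povzun [1, Theorem 3.1] give a procedure $S^*$ with

$$R(S^*,S)\le\frac{1-\delta}{1-2\delta}\min_{\lambda\in\Lambda}R(S^*_\lambda,S)+\frac{n^{o(1)}}{\delta n}.\tag{4}$$

These results concern one special form of estimate, families of size $n^{o(1)}$, and the setting of [2], where the signal has a bounded derivative.

In Gaussian regression, optimal oracle inequalities are known for affine estimates [5, 6]. Bellec and Zhang [7] reached general Lipschitz estimates through Stein's formula, with a dependence on the size of the family that they note is suboptimal. The coupled bootstrap [8] applies to arbitrary estimates of a Gaussian mean, but it evaluates them at an increased noise level. For time-varying autoregressions, Giraud, Roueff and Sanchez-Perez [9] aggregate predictors that use only the past, under prediction loss.

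Our aim is a sharp oracle inequality in model (1) for arbitrary Lipschitz estimates that use the whole sample, with the true unknown law $p$ on both sides. This is Theorem 3.1. Its remainder is logarithmic in the size of the family, and it contains $\delta^{-2}$ where (4) has $\delta^{-1}$. The sequential estimates of [1] are discontinuous in the data, so we treat them separately. Theorem 3.2 strengthens (4) for that family by removing $\delta$ altogether.

The construction borrows several ideas:

- permutation of residuals [10];
- noisy dyadic sums, from differential privacy [11];
- the principle that a validation sample can be reused if little information about it is released [12, 13];
- Q-aggregation [14, 15].

## 2. Estimation method

Write $|\cdot|$ for the Euclidean norm and $g_k=g(k/n)$. We call an estimate $F:\mathbb R^n\to L_2[0,1]$ *$L$-Lipschitz*, with $L\ge1$, if

$$\|F(x)-F(x')\|\le Ln^{-1/2}|x-x'|\qquad\text{for all }x,x'\in\mathbb R^n.\tag{5}$$

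For example, split $\{1,\dots,n\}$ into intervals $I$ and take the step function with values

$$\frac{2\sum_{k\in I}y_{k-1}y_k}{\max\big(\sum_{k\in I}(y_{k-1}^2+y_k^2),\,|I|/4\big)}.$$

Each value is a quadratic form of norm one, evaluated at the projection of $2|I|^{-1/2}(y_{k-1},y_k)_{k\in I}$ onto the unit ball. Hence (5) holds with $L=6$ for every partition. It still holds after any non-expanding map of $L_2$. Such maps include Fourier weights in $[0,1]$, soft thresholding, and least squares with any closed convex penalty.

Let $(F_\lambda)_{\lambda\in\Lambda}$ be $M$ estimates satisfying (5). About the signal we assume

$$\sup|S|\le r<1,\qquad Q(S):=\sup_{0\le t_0<\dots<t_j\le1}\sum_{i=1}^j\big(S(t_i)-S(t_{i-1})\big)^2<\infty.\tag{6}$$

The second condition holds for signals of bounded variation and for Hölder signals of order $1/2$.

The method has two parameters: a number $0<\delta\le\delta_0$ and an integer $b$ such that

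$$b\ge C_0\big(E\varepsilon_1^4+(1-r)^{-2}\big)\ln n+y_0^2,\qquad P\big(|\varepsilon_1|>(1-r)\sqrt b\big)\le n^{-2}.\tag{7}$$

Here $\delta_0$ is a small and $C_0$ a large absolute constant. Unless stated otherwise, $C$ denotes absolute constants. Put

$$\ell=4\ln(nM),\qquad N=\lceil L^2b^5/\delta^2\rceil,\qquad U_n=L^2b^7\big(\ln(2M)+Q(S)\big),\qquad \kappa_n=\frac{U_n}{\delta^2n}.$$

In this section we suppose that

$$L^2b^6\ell\le\delta^2n.\tag{8}$$

In particular $b\le N\le n$.

**Validation data.** Split $\{1,\dots,n\}$ into consecutive blocks $I_i$, each with between $N$ and $2N$ points. A step function will mean a function constant on each $\Delta_i=\bigcup_{k\in I_i}((k-1)/n,k/n]$. Let $\Pi$ be the metric projection of $L_2$ onto the step functions bounded by $1-b^{-1/2}$. By (7), $\bar S=\Pi S$ is obtained by averaging $S$ over each $\Delta_i$.

Let $A$ consist of the last $2b^2$ points of every block. In each block, cut these points into $2b$ segments of length $b$ and group the segments into $b$ consecutive pairs. A pair is denoted by its two starting points $(k,k')$, where $k'=k+b$. Define the step function $V$ by

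$$V_i=\frac{\sum(y_{k-1}-y_{k'-1})(y_k-y_{k'})}{\sum(y_{k-1}-y_{k'-1})^2},\tag{9}$$

where the sums run over the pairs in $I_i$. Throughout, $0/0=0$.

The main part of the noise in $V$ changes sign when the innovations within the pairs are exchanged. We shall therefore apply $F_\lambda$ to an artificial path that retains the values of the innovations on $A$ but hides their order.

**Encoding the residuals.** Bisect $[-2\sqrt b,2\sqrt b]$ repeatedly until the pieces have length at most $1/n$. This gives at most $16n^2$ dyadic intervals $D$, on at most $b$ levels. Let $\psi_D(u)$ be the length of $D\cap(u,\infty)$, and put $\psi=(\psi_D)_D$. The intervals of one level do not overlap, so

$$|\psi(u)-\psi(u')|\le\sqrt b\,|u-u'|.\tag{10}$$

For $e\in\mathbb R^A$ put $\Gamma(e)=\sum_{k\in A}\psi(e_k)$. Let $\operatorname{dec}(Z)$ be a measurably chosen minimizer of $|\Gamma(e)-Z|_\infty$ over the cube $\mathcal C=[-2\sqrt b,2\sqrt b]^A$. The residual vector of a function $g$ is $e(g)=(y_k-g_ky_{k-1})_{k\in A}$.

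**The artificial path.** Draw a uniformly random ordering $\pi$ of $A$. Let $e^\pi$ be obtained by placing the entries of $e$, in increasing order, at the positions listed by $\pi$. Sorting does not increase distances, so $|e^\pi-e'^\pi|\le|e-e'|$. Define $x=X(g,e,y)$ by $x_0=y_0$ and

$$x_k=g_kx_{k-1}+\begin{cases}e_k^\pi,&k\in A,\\ y_k-g_ky_{k-1},&k\notin A.\end{cases}\tag{11}$$

Apart from $y_0$, the last argument enters only through the set $O$ of indices that lie outside $A$ or end a block.

The vector $e(S)$ consists of true innovations. An i.i.d. sample that is sorted and then randomly permuted keeps its law. Hence

$$y^\circ=X(S,e(S),y)\quad\text{has the same law as }y.$$

**Iteration.** Since $S$ is unknown, we replace it by successive approximations. Let $T$ be the largest integer with $4^{-T}\ge L^2b^6\ell/(\delta n)$, and set

$$\tau_t=\frac{n4^{-t}}{L^2b^3\sqrt\ell}.$$

Take standard Gaussian vectors $\zeta$ and $\xi_{\lambda,t}$. These vectors, $\pi$ and the data are mutually independent. Put $\tilde y_k=y_k+\zeta_k/n$ for $k\in O$, and $\tilde y_0=y_0$. Starting from $g_{\lambda,0}=0$, define for $0\le t<T$

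$$Z_{\lambda,t}=\Gamma(e(g_{\lambda,t}))+\tau_t\xi_{\lambda,t},\qquad g_{\lambda,t+1}=\Pi F_\lambda\big(X(g_{\lambda,t},\operatorname{dec}(Z_{\lambda,t}),\tilde y)\big).\tag{12}$$

The modified estimates are $G_\lambda=g_{\lambda,T}$.

**Theorem 2.1.** *Assume (1), (5)–(8) and $0<\delta\le\delta_0$. With probability at least $1-C/n$, for all $\lambda,\mu\in\Lambda$,*

$$\|G_\lambda-\bar S\|^2\le(1+C\delta)\|F_\lambda(y^\circ)-S\|^2+C\kappa_n,\tag{13}$$

$$(V-\bar S,G_\lambda-G_\mu)^2\le C\|G_\lambda-G_\mu\|^2\big(\kappa_n+\delta^2\|G_\lambda-\bar S\|^2+\delta^2\|G_\mu-\bar S\|^2\big).\tag{14}$$

By (13), the modification costs almost no accuracy. By (14), the modified estimates can be compared through $V$ almost as if $V$ came from a new sample.

## 3. Model selection procedure

For a probability vector $w=(w_\lambda)$ put $G_w=\sum_\lambda w_\lambda G_\lambda$. We use the Q-aggregation cost function [14, 15]

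$$J(w)=\|V-G_w\|^2+\sum_\lambda w_\lambda\|V-G_\lambda\|^2\tag{15}$$

and set $\check S=G_{\hat w}$, where $\hat w$ minimizes $J$. If (8) fails, we set $\check S=0$.

**Theorem 3.1.** *Let the observations follow (1), with a signal satisfying (6). Let $(F_\lambda)$ be any $M$ estimates satisfying (5), and let $0<\delta\le\delta_0$. Then for every noise law $p$ for which (7) holds,*

$$R_p(\check S,S)\le(1+C\delta)\,E_{p,S}\min_{\lambda\in\Lambda}\|F_\lambda(y)-S\|^2+\frac{CU_n}{\delta^2n},\tag{16}$$

*where $U_n=L^2b^7(\ln(2M)+Q(S))$ and $C$ is an absolute constant.*

The procedure does not use $p$ or $Q(S)$. Averaging it over the auxiliary randomness gives a non-randomized estimate, which also satisfies (16) by Jensen's inequality.

By (3), the choice $b=\lceil C\varsigma^2(1-r)^{-2}\ln n+y_0^2\rceil$ satisfies (7) for all $p\in\mathcal P$. With this choice we obtain the robust inequality

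$$R(\check S,S)\le(1+C\delta)\min_{\lambda\in\Lambda}R(F_\lambda,S)+\frac{CU_n}{\delta^2n}.$$

For fixed $S$ and $y_0$, we have $U_n=n^{o(1)}$ whenever $L$, $\varsigma$ and $\ln M$ are $n^{o(1)}$. If $r$ and $\varsigma$ are fixed but unknown, $b=\lceil\ln^2n\rceil$ is admissible for large $n$.

We now turn to the family of [1], and recall its construction from [2]. Let $0<\gamma<1$, and put

$$m=[\sqrt n],\quad z_i=i/m,\quad h=1/(2m),\quad \epsilon=1/(2+\ln n),$$

$$k_i=\min([nz_i+nh],n),\qquad l_i=k_{i-1}+1+[(nh)^\gamma].$$

Let $s_i$ be the least squares estimate of the coefficient from the indices $k_{i-1}<k\le l_i$, projected onto $[-1+\epsilon,1-\epsilon]$. The threshold is $H_i=(1-\epsilon)(k_i-l_i-1)/(1-s_i^2)$. The sequential estimators can be written as

$$Y_i=\frac{\mathbf 1_{\mathcal B}}{H_i}\sum_{l_i<k\le k_i}u_ky_k,\qquad u_k=\operatorname{sign}(y_{k-1})\min\Big(|y_{k-1}|,\Big(H_i-\sum_{l_i<j<k}y_{j-1}^2\Big)_+^{1/2}\Big),\tag{17}$$

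where $\mathcal B$ is the event that $\sum_{l_i<k<k_i}y_{k-1}^2\ge H_i$ for all $1\le i\le m$.

Regard $Y$ as a function constant on each $(z_{i-1},z_i]$, and let $(\phi_j)_{j\le m}$ be an orthonormal basis of such functions. Let $P_d$ be the projection onto the span of the first $d=2+[\ln n]$ of them. For $\lambda\in[0,1]^m$ with $\lambda_1=\dots=\lambda_d=1$, the estimates of [2] and [1] are

$$\hat S_\lambda=\sum_j\lambda_j(Y,\phi_j)\phi_j,\qquad S^*_\lambda=\hat S_\lambda-c_n\frac{P_dY}{\|P_dY\|}.$$

The value of the shrinkage constant $c_n$ will not matter.

The sequential plan leaves the end of each block unused, and we validate on it. Put $q=[\epsilon\sqrt n/12]$ and $A_i=\{k:k_i-2q<k\le k_i-q\}$. For $k\in A_i$, choose successively the largest $\chi_k\in[0,1]$ with $\sum_{j\in A_i,\,j\le k}\chi_jy_{j-1}^2\le q/2$. Let $\tilde S$ be given by the rule (15), where now $G_\lambda$ is $\hat S_\lambda$ clipped to $[-1,1]$ and

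$$V=\frac2q\sum_{k\in A_i}\chi_ky_{k-1}y_k\quad\text{on }(z_{i-1},z_i].$$

If $q=0$, set $\tilde S=0$.

**Theorem 3.2.** *Let the observations follow (1) with $p\in\mathcal P$. Let $S$ be Lipschitz with constant $L_0$, and let $\sup|S|\le r<1$. For any set $\Lambda$ of $M$ weight vectors as above and any $c_n\ge0$,*

$$R_p(\tilde S,S)\le E_{p,S}\min_{\lambda\in\Lambda}\|S^*_\lambda-S\|^2+C_1\varsigma^{a}\,\frac{\ln n\,\ln(nM)}{n},\tag{18}$$

*where $C_1$ depends only on $r,L_0,y_0,\gamma$, and $a$ only on $\gamma$.*

For the weights of [1] and fixed $\varsigma$, this gives

$$R(\tilde S,S)\le\min_{\lambda\in\Lambda} R(S^*_\lambda,S)+O(\ln^2n/n).$$

Thus one procedure satisfies (4) for all $\delta$ at once. The latter conclusion also holds when $\varsigma=n^{o(1)}$.

A standard argument shows that the term $\ln M/n$ is needed in Theorem 3.1.

**Proposition 3.3.** *Let the noise be Gaussian, $0<r<1$, $L_0>0$ and $4\le M\le\exp(n^{1/3})$. There are $M$ continuously differentiable signals with $|S|\le r$ and $|S'|\le L_0$ such that every estimate has risk at least $c\ln M/n$ at one of them. Here $c>0$ depends only on $r,L_0,y_0$.*

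Regarded as constant estimates, these signals satisfy (5) and have oracle risk zero. So for fixed $L$ and $\delta$, with $b$ of order $\ln n$, the remainder in (16) is optimal in this range up to a power of $\ln n$.

Having the same law on both sides of (16) can change the rate. Let $\varepsilon_k=\pm1$, $r=1/3$ and $|y_0|\le3/2$. Then $1/2\le|y_k|\le3/2$ for $k\ge1$, and

$$S_k=(y_k-\operatorname{sign}y_k)/y_{k-1}\qquad(k\ge2).$$

This function of $(y_{k-1},y_k)$ has a bounded Lipschitz extension to the plane. Using its value on $((k-1)/n,k/n]$ gives an estimate that satisfies (5) with an absolute constant and has loss at most $C(1+Q(S))/n$. If the family contains this estimate and $L$, $b$, $1/\delta$, $\ln M$ are $n^{o(1)}$, then $\check S$ has risk at most $n^{-1+o(1)}$ under this noise. By Proposition 3.3, the robust minimax risk over Lipschitz signals is at least $cn^{-2/3}$.

## 4. Proofs

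### 4.1. Three lemmas

The first lemma is an elementary relative of the comparison between Wasserstein and Zolotarev distances in [16].

**Lemma 4.1.** *For $e,e'\in\mathcal C$,*

$$|e^\pi-e'^\pi|^2\le12\sqrt b\,\big(b\,|\Gamma(e)-\Gamma(e')|_\infty+1\big).$$

*Proof.* Put $\Psi_e(u)=\sum_k(u-e_k)_+$ for $|u|\le2\sqrt b$. At a point of the finest dyadic grid, $\Psi_e(u)$ is a sum of at most $b$ coordinates of $\Gamma(e)$. Also, $\Psi_e-\Psi_{e'}$ is $n$-Lipschitz. Therefore

$$\sup|\Psi_e-\Psi_{e'}|\le\beta:=b|\Gamma(e)-\Gamma(e')|_\infty+1.$$

The sum of the $j$ smallest entries of $e$ equals $\max_u(ju-\Psi_e(u))$. So if $f$ is the difference of the two sorted vectors, all partial sums of $f$ are at most $\beta$ in modulus. Summation by parts gives

$$|f|^2\le\beta\Big(|f|_\infty+\sum_j|f_{j+1}-f_j|\Big)\le12\sqrt b\,\beta.\qquad\square$$

For a function $g$ define the seminorm

$$[g]^2=\frac Nn\sum_i\max_{k\in I_i}g_k^2.$$

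For step functions, $[g]\le\|g\|$. With $\omega^2=NQ(S)/n$ we have $[S-\bar S]\le\omega$ and $\|S-\bar S\|^2\le2\omega^2$.

**Lemma 4.2.** *Let $|y_k|\le\sqrt b$ for $0\le k\le n$. Let $e,e'\in\mathcal C$, let $|g|,|g'|\le1-b^{-1/2}$, and let $F$ satisfy (5). Then*

$$\|F(X(g,e,y))-F(X(g',e',y))\|\le C\delta[g-g']+L\sqrt{b/n}\,|e^\pi-e'^\pi|.$$

*For $e=e(g)$ and $e'=e(g')$, the right side is at most $C\delta[g-g']$.*

*Proof.* Call the two paths $x$ and $x'$. The inputs in (11) are bounded by $2\sqrt b$, so $|x_k|\le2b$. With $f_k=x_{k-1}-y_{k-1}\mathbf 1_{k\notin A}$,

$$x_k-x_k'=g_k'(x_{k-1}-x_{k-1}')+(g_k-g_k')f_k+(e_k^\pi-e_k'^\pi)\mathbf 1_{k\in A}.$$

Outside $A$ we have $x_k-y_k=g_k(x_{k-1}-y_{k-1})$, so $f_k$ decays geometrically there. Hence

$$\sum_{k\in I_i}f_k^2\le9b^{5/2}+8b^4\le17b^4.$$

By Young's inequality, a recursion started at zero with coefficients bounded by $1-b^{-1/2}$ multiplies the Euclidean norm of its input by at most $\sqrt b$. Thus

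$$|x-x'|\le Cb^{5/2}\sqrt{n/N}\,[g-g']+\sqrt b\,|e^\pi-e'^\pi|.$$

Now use (5) and the definition of $N$. The last claim follows from $|e(g)-e(g')|^2\le2b^3(n/N)[g-g']^2$. $\square$

The next lemma is the basic property of Q-aggregation [15].

**Lemma 4.3.** *If $\hat w$ minimizes (15), then for every $f\in L_2$ and $\mu\in\Lambda$,*

$$\|G_{\hat w}-f\|^2\le\|G_\mu-f\|^2+\max_\lambda\Big(2(V-f,G_\lambda-G_\mu)-\tfrac12\|G_\lambda-G_\mu\|^2\Big).$$

*Proof.* The quadratic part of $J$ is $\|G_w\|^2$. Comparing $\hat w$ with the vertex $\mu$ and using first-order optimality, we get

$$2\|V-G_\mu\|^2\ge J(\hat w)+\|G_\mu-G_{\hat w}\|^2=2\|V-G_{\hat w}\|^2+\sum_\lambda\hat w_\lambda\|G_\lambda-G_\mu\|^2.$$

Expand the squares around $f$ and bound the average over $\lambda$ by the maximum. $\square$

### 4.2. Proof of Theorem 2.1

Put $K=b^5n/N$ and $v=16bN/n$. The definitions give $\tau_T\ge b^3\sqrt\ell/\delta\ge1$ and

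$$\sqrt K\,2^{-t}\le2^{t-T}\tau_t,\qquad \frac{vK\ell}{\tau_T^2}\le16\delta^2,\qquad v\ell+b^2\omega^2+\frac{4^{-T}}\delta+\frac1n\le C\kappa_n.\tag{19}$$

**Step 1. Conditioning.** Let $\mathcal G$ be generated by $\pi$, the unordered values $\{\varepsilon_k,\varepsilon_{k'}\}$ for all pairs $(k,k')$, and all the other innovations. Given $\mathcal G$, the orders within the pairs are determined by independent symmetric signs $\sigma=(\sigma_j)$, one for each pair. In case of a tie, the sign is drawn independently.

Define $y^0_k=y_k$ for $k<b$, and

$$y_k^0=y_k-S_kS_{k-1}\cdots S_{k-b+2}\,y_{k-b+1}\qquad(k\ge b).$$

The variable $y_k^0$ depends only on the innovations with indices in $[k-b+2,k]$. It is therefore $\mathcal G$-measurable when $k\in O$ or $k$ ends a segment.

Let $\mathcal E_0\in\mathcal G$ be the event that $\max_k|\varepsilon_k|\le(1-r)\sqrt b$ and that, in every block,

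$$\sum(y^0_{k-1}-y^0_{k'-1})^2\ge1/2.$$

Each term of this sum has the form $(\varepsilon_{k'-1}+u)^2$, with $u$ determined by earlier innovations. Its conditional mean is $1+u^2$, and its conditional second moment is at most $8(1+u^2)^2E\varepsilon_1^4$. By the Paley–Zygmund inequality, it is at least $1/2$ with conditional probability at least $1/(32E\varepsilon_1^4)$. Each block has $b$ terms, so (7) gives $P(\mathcal E_0^c)\le2/n$.

From now on we work conditionally on $\mathcal G$, on the event $\mathcal E_0$. For every value of $\sigma$,

$$|y_k|,\ |y_k^0|\le\sqrt b,\qquad |y_k-y_k^0|\le\sqrt b\,r^{b-1}\le n^{-3}.\tag{20}$$

**Step 2. Accuracy.** By Lemma 4.2, the map

$$\Phi_\lambda(g)=\Pi F_\lambda(X(g,e(g),y))$$

is a contraction of the range of $\Pi$, with constant $C\delta\le1/4$. Let $g_\lambda^*$ be its fixed point. Applying the same lemma to $\bar S$ and $S$ gives

$$\|\Phi_\lambda(\bar S)-\bar S\|\le\|F_\lambda(y^\circ)-S\|+C\delta\omega.$$

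Therefore

$$\|g_\lambda^*-\bar S\|\le(1+C\delta)\|F_\lambda(y^\circ)-S\|+C\delta\omega.\tag{21}$$

Outside an event of probability at most $C/n$, all coordinates of $\zeta$ and of all the $\xi_{\lambda,t}$ are at most $\sqrt{2\ell}$ in modulus. Then $\Gamma(\operatorname{dec}(Z_{\lambda,t}))$ is within $2\tau_t\sqrt{2\ell}$ of $\Gamma(e(g_{\lambda,t}))$ in the maximum norm.

By Lemmas 4.1 and 4.2, using the decoded vector in place of the residuals changes the value of $F_\lambda$ by at most

$$CL\big(b^3\tau_t\sqrt\ell/n\big)^{1/2}=C2^{-t}.$$

By Young's inequality, using $\tilde y$ in place of $y$ changes it by at most $CL\sqrt{b\ell}/n\le C2^{-T}$. Hence $\|g_{\lambda,t+1}-\Phi_\lambda(g_{\lambda,t})\|\le C2^{-t}$. Induction gives

$$\|g_{\lambda,t}-g_\lambda^*\|\le C2^{-t},\qquad 0\le t\le T.\tag{22}$$

Now (13) follows from (19), (21), (22) and the inequality $(u+u')^2\le(1+\delta)u^2+(1+1/\delta)u'^2$.

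**Step 3. Two sums of random signs.** For fixed vectors $h_j$,

$$E\exp\Big(\frac{|\sum_j\sigma_jh_j|^2}{4\sum_j|h_j|^2}\Big)\le\sqrt2.\tag{23}$$

To see this, normalize $\sum_j|h_j|^2=1$ and let $\xi$ be an independent standard Gaussian vector. The left side equals $E\exp(\langle\xi,\sum_j\sigma_jh_j\rangle/\sqrt2)$, which is at most $E\exp(\sum_j\langle\xi,h_j\rangle^2/4)$. Jensen's inequality with weights $|h_j|^2$ bounds this by $\sqrt2$.

The first sum is the validation noise. Let $\eta$ be the step function with values

$$\eta_i=\frac{\sum(y^0_{k-1}-y^0_{k'-1})(\varepsilon_k-\varepsilon_{k'})}{\sum(y^0_{k-1}-y^0_{k'-1})^2}.$$

Substitute (1) into (9). The denominator there is at least $1/4$, so (20) and the Cauchy–Schwarz inequality give

$$|V_i-\bar S_i-\eta_i|\le4b\max_{k\in I_i}|S_k-\bar S_i|+C/n,$$

where $\bar S_i$ is the value of $\bar S$ on $\Delta_i$. Thus

$$\|V-\bar S-\eta\|^2\le C\kappa_n.\tag{24}$$

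For a fixed step function $f$, the product $(\eta,f)$ is a linear combination of the signs. Its squared coefficients sum to at most

$$8b\sum_i|\Delta_i|^2f_i^2\le v\|f\|^2,$$

where $f_i$ is the value of $f$ on $\Delta_i$.

The second sum measures how the encoded residuals depend on the signs. For a fixed function $g$ with $|g|\le1$, put

$$e_k^0(g)=\varepsilon_k+(S_k-g_k)y_{k-1}^0,\qquad \bar\Gamma(g)=E[\Gamma(e^0(g))\mid\mathcal G],\qquad W(g)=\Gamma(e^0(g))-\bar\Gamma(g).$$

By (10) and (20), $|\Gamma(e(g))-\Gamma(e^0(g))|\le1$.

Each $e_k^0(g)$ depends on $\sigma$ only through the sign of the pair containing its segment. Hence $W(g)=\sum_j\sigma_jh_j(g)$ with $\mathcal G$-measurable vectors $h_j(g)$. A pair in block $I_i$ involves $2b$ residuals, so (10) gives

$$|h_j(g)-h_j(g')|\le2b^2\max_{k\in I_i}|g_k-g_k'|.$$

Moreover, $e^0(S)$ consists of the innovations themselves, and $\Gamma$ is symmetric in its arguments. Therefore

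$$h_j(S)=0,\qquad \sum_j|h_j(g)-h_j(g')|^2\le4K[g-g']^2.\tag{25}$$

**Step 4. Change of measure.** The iterates depend on $\sigma$, so (23) does not apply to them directly. Introduce the shifts

$$\alpha=n(y_k-y_k^0)_{k\in O},\qquad \alpha_{\lambda,t}=\big(\Gamma(e(g_{\lambda,t}))-\bar\Gamma(g_{\lambda,t})\big)/\tau_t.$$

Then

$$\tilde y=y^0+(\zeta+\alpha)/n\ \text{ on }O,\qquad Z_{\lambda,t}=\bar\Gamma(g_{\lambda,t})+\tau_t(\xi_{\lambda,t}+\alpha_{\lambda,t}).\tag{26}$$

Fix $\lambda$ and $t\le T$, and put

$$\mathcal M=\langle\alpha,\zeta\rangle+\sum_{s<t}\langle\alpha_{\lambda,s},\xi_{\lambda,s}\rangle,\qquad \mathcal A=|\alpha|^2+\sum_{s<t}|\alpha_{\lambda,s}|^2.$$

Each shift is determined by $\sigma$ and the preceding Gaussian vectors. Consider the probability measure with density $e^{-\mathcal M-\mathcal A/2}$. Under it, $\sigma$ keeps its law, and the vectors $\zeta+\alpha$ and $\xi_{\lambda,s}+\alpha_{\lambda,s}$, $s<t$, are standard Gaussian and jointly independent of $\sigma$. By (12) and (26), the iterates $g_{\lambda,0},\dots,g_{\lambda,t}$ are then independent of $\sigma$ as well.

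Let the vectors $h_j$ be any functions of these iterates and of $\mathcal G$, and let $\Xi$ denote the ratio in (23). Under the original measure,

$$Ee^{\Xi-\mathcal M-\mathcal A/2}\le\sqrt2,\qquad Ee^{\mathcal M-\mathcal A/2}=1.$$

By Markov's inequality, $\Xi\le\mathcal A+2\ell$ outside an event of probability at most $3e^{-\ell}$. Define

$$D_{\lambda,t}=|W(g_{\lambda,t})|,\qquad B_{\lambda,t}=\ell+\sum_{s<t}D_{\lambda,s}^2/\tau_s^2.$$

Since $|\alpha|\le1$ and $|\alpha_{\lambda,s}|\le(D_{\lambda,s}+1)/\tau_s$, we have $\mathcal A+2\ell\le3B_{\lambda,t}$.

For $\lambda\ne\mu$ we can shift the Gaussian vectors of both chains. The same argument gives $\Xi\le3(B_{\lambda,T}+B_{\mu,T})$ when the $h_j$ depend on both $G_\lambda$ and $G_\mu$.

Apply these bounds to the sums of Step 3, and use (25). A union bound shows that, outside an event of probability at most $C/n$, for all $\lambda$, $\mu$ and $t$,

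$$D_{\lambda,t}\le C\sqrt{KB_{\lambda,t}}\,[g_{\lambda,t}-S],\tag{27}$$

$$D_{\lambda,t}\le D_{\lambda,t-1}+C\sqrt{KB_{\lambda,t}}\,[g_{\lambda,t}-g_{\lambda,t-1}]\qquad(t\ge1),\tag{28}$$

$$(\eta,G_\lambda-G_\mu)^2\le12v\|G_\lambda-G_\mu\|^2(B_{\lambda,T}+B_{\mu,T}).\tag{29}$$

**Step 5. Bounding $B_{\lambda,T}$.** Assume (22) and (27)–(29), and omit $\lambda$ from the notation. Put

$$\rho=\|G_\lambda-\bar S\|+\omega+2^{-T}.$$

By (22), $[g_t-S]\le\rho+C2^{-t}$ and $[g_t-g_{t-1}]\le C2^{-t}$. Let $t_0\le T$ be the least $t\ge0$ with $2^{-t}\le\rho$.

For $t<t_0$, (27) and (19) give $D_t^2/\tau_t^2\le C4^{t-T}B_t$. Hence

$$B_{t_0}\le\ell\prod_{t<T}(1+C4^{t-T})\le C\ell,\qquad D_{t_0}\le C\sqrt{K\ell}\,\rho.$$

For $t\ge t_0$ put $D_t^*=\max_{t_0\le s\le t}D_s$. Since $\sum_{s<t}\tau_s^{-2}\le\tau_t^{-2}$, for $t>t_0$ we have

$$\sqrt{B_t}\le C\sqrt\ell+D_{t-1}^*/\tau_t.$$

Then (28) and (19) give

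$$D_t^*\le(1+C2^{t-T})D_{t-1}^*+C\sqrt{K\ell}\,2^{-t}.$$

The product of the factors $1+C2^{t-T}$ is bounded by an absolute constant, and $\sum_{t>t_0}2^{-t}\le\rho$. Hence $D_T^*\le C\sqrt{K\ell}\,\rho$. Using (19) once more,

$$vB_T\le Cv\ell+C\frac{vK\ell}{\tau_T^2}\rho^2\le C\kappa_n+C\delta^2\|G_\lambda-\bar S\|^2.$$

Together with (24) and (29), this proves (14). $\square$

### 4.3. Proof of Theorem 3.1

If (8) fails, then $\kappa_n$ exceeds a positive absolute constant, and (16) is trivial. Otherwise, work on the event of Theorem 2.1. For $f=G_\lambda-G_\mu$, inequality (14) gives

$$2(V-\bar S,f)\le\tfrac14\|f\|^2+C\big(\kappa_n+\delta^2\|G_\mu-\bar S\|^2+\delta^2\|f\|^2\big).$$

Choose $\delta_0$ so small that the total coefficient of $\|f\|^2$ is at most $1/2$. By Lemma 4.3, for every $\mu$,

$$\|\check S-\bar S\|^2\le(1+C\delta^2)\|G_\mu-\bar S\|^2+C\kappa_n.$$

Also $\|\check S-S\|^2=\|\check S-\bar S\|^2+\|\bar S-S\|^2$. Hence (13) and (19) yield

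$$\|\check S-S\|^2\le(1+C\delta)\min_\mu\|F_\mu(y^\circ)-S\|^2+C\kappa_n.$$

Off this event the loss is at most $4$. Take expectations and recall that $y^\circ$ has the law of $y$. $\square$

### 4.4. Proof of Theorem 3.2

In this proof $C$ denotes quantities of the form $C_1\varsigma^a$. The constants in $O(\cdot)$ do not depend on $\varsigma$. The function $\bar S$ is now obtained by averaging $S$ over the intervals $(z_{i-1},z_i]$. The loss of $\tilde S$ is at most $4$, so we may take $n$ larger than a constant depending on $r,L_0,\gamma$.

**Step 1. The ends of the blocks are unused.** Let $\beta=\gamma/8$. Let $\mathcal E$ be the event that all $y_k^2$ and $\varepsilon_k^2$ are at most $n^\beta$ and that, for every integer interval $I$, the sums

$$\sum_Iy_{k-1}\varepsilon_k,\qquad \sum_IS_ky_{k-1}\varepsilon_k,\qquad \sum_I(\varepsilon_k^2-1)$$

are at most $n^\beta|I|^{1/2}$ in modulus. Moments of $y_k$ of any fixed order are bounded by $C$. Burkholder's and Markov's inequalities, with an exponent depending only on $\gamma$, give $P(\mathcal E^c)\le C/n$.

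On $\mathcal E$, square (1) and sum over an interval $I\subset(k_{i-1},k_i]$. This gives

$$(1-S^2(z_i))\sum_Iy_{k-1}^2=|I|+O(n^\beta|I|^{1/2}).\tag{30}$$

The pilot interval has length of order $n^{\gamma/2}$, so $s_i=S(z_i)+O(n^{-\beta})$. Further, $k_i-l_i\ge\sqrt n/3$, so $2q\le\epsilon(k_i-l_i)/2$. By (30),

$$\frac1{H_i}\sum_{l_i<k\le k_i-2q}y_{k-1}^2\ge\frac{1-\epsilon/2}{1-\epsilon}\big(1-O(n^{-\beta})\big)\ge1.$$

Thus $\mathcal B$ occurs on $\mathcal E$, and the sums in (17) may be ended at $k_i-2q$.

**Step 2. Decoupling.** Let $y'$ solve (1) with the innovations on $\bigcup_iA_i$ replaced by zero. Compute $Y'$ from $y'$ by (17), without the indicator and with the sums ended at $k_i-2q$. Let $G_\lambda'$ be the corresponding clipped estimates. They are measurable with respect to the $\sigma$-field $\mathcal G'$ of the innovations outside $\bigcup_iA_i$.

On $\mathcal E$ we have $|y_k-y_k'|=O(nr^q)$ at every index used in this computation. The quantities involved are bounded by fixed powers of $n$, and the denominators are at least $1/n$. Each operation is therefore Lipschitz with a polynomial constant, except the square root, which is Hölder of order $1/2$. So for large $n$,

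$$\max_\lambda\|G_\lambda-G_\lambda'\|\le\|Y-Y'\|\le n^{O(1)}r^{q/2}\le1/n\quad\text{on }\mathcal E.\tag{31}$$

**Step 3. Validation.** By (30), $\sum_{A_i}\chi_ky_{k-1}^2=q/2$ on $\mathcal E$. Hence $V=\bar S+\eta+O(n^{-1/2})$ there, where now

$$\eta_i=\frac2q\sum_{k\in A_i}\chi_ky_{k-1}\varepsilon_k.$$

The coefficients $\chi_ky_{k-1}$ are predictable, and their squares sum to at most $q/2$ over $A_i$. So $E\|\eta\|^2\le2/q$. By (3), for every $\mathcal G'$-measurable function $f$ constant on the intervals $(z_{i-1},z_i]$,

$$E\big[e^{(\eta,f)}\mid\mathcal G'\big]\le\exp\big(4\varsigma\|f\|^2/(mq)\big).$$

With $t=mq/(64\varsigma)$, it follows that $E\exp\big(t(2(\eta,f)-\|f\|^2/4)\big)\le1$. Taking $f=G_\lambda'-G_\mu'$ and applying Jensen's inequality,

$$E\max_{\lambda,\mu}\Big(2(\eta,G_\lambda'-G_\mu')-\tfrac14\|G_\lambda'-G_\mu'\|^2\Big)\le\frac{2\ln M}t.$$

This maximum is nonnegative. Combining the bound with Lemma 4.3 and (31), and noting that clipping does not increase the loss, we obtain

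$$R_p(\tilde S,S)\le E\,\mathbf 1_{\mathcal E}\min_\lambda\|\hat S_\lambda-S\|^2+C\,\frac{\ln n\,\ln(2M)}n.\tag{32}$$

**Step 4. Shrinkage.** The estimates $\hat S_\lambda$ and $S_\lambda^*$ differ only in the range of $P_d$, and $P_d\hat S_\lambda=P_dY$. Hence

$$\|\hat S_\lambda-S\|^2\le\|S_\lambda^*-S\|^2+\|P_d(Y-\bar S)\|^2.$$

On $\mathcal E$ we have $\sum u_k^2=H_i$ in each block, and $u_ky_{k-1}=u_k^2$ except at one index. Therefore

$$Y_i=\bar S(z_i)+\eta_i'+O\big(n^{-1/2}(1+\max_ky_k^2)\big),\qquad \eta_i'=H_i^{-1}\sum_{l_i<k\le k_i} u_k\varepsilon_k.$$

The $\eta_i'$ are centered and uncorrelated, with variances $O(n^{-1/2})$. Thus $E\|P_d\eta'\|^2=O(d/n)$. By (3), $E\max_ky_k^4\le C\ln^2n$. Hence

$$E\,\mathbf 1_{\mathcal E}\|P_d(Y-\bar S)\|^2\le C\ln^2n/n.$$

Together with (32), this proves (18). $\square$

### 4.5. Proof of Proposition 3.3

Let $j=\lceil8\log_2M\rceil$. The Varshamov–Gilbert bound [17, Lemma 2.9] provides $M$ words $\theta\in\{0,1\}^j$ at mutual Hamming distances at least $j/8$. Put

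$$S_\theta(t)=c_0\sqrt{j/n}\;\theta_i\sin^2(\pi jt)\quad\text{on }[(i-1)/j,i/j].$$

Since $j\le13n^{1/3}$, these signals satisfy the required bounds when $c_0$ is small. Their squared distances are at least $3c_0^2j/(64n)$.

The Kullback–Leibler divergence of the law under $S_\theta$ from the law under the zero signal is

$$\tfrac12\sum_kS_\theta^2(k/n)\,Ey_{k-1}^2\le C(r,y_0)\,c_0^2\,j.$$

For small $c_0$ this is at most $(\ln M)/4$. By Fano's inequality, every rule for identifying $\theta$ then has average error probability at least $1/4$. Applying this to the signal nearest to a given estimate proves the claim. $\square$

## 5. Conclusion

For stable signals of finite quadratic variation, a sharp oracle inequality in model (1) needs neither a special form of the estimates nor knowledge of the noise law. Lipschitz dependence on the observations and the tail condition (7) suffice. The comparison is made under the actual noise, so any gain that a candidate draws from non-Gaussian noise passes to the procedure, up to the remainder. For the sequential family of [1], with Lipschitz signals and noise in $\mathcal P$, the leading constant can be made exactly one.

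We do not claim that the powers of $L$, $\delta^{-1}$ and $b$ in (16) are optimal. They make condition (8) demanding for moderate $n$, and we have not studied the procedures numerically.
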